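# A Spanning Forest Description of Optimal Duals for Weighted Matching and $f$-Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabow showed that an $f$-critical multigraph has an optimal dual solution built from the weights of perturbed $f$-factors. He proved that the laminar optimal dual is unique up to translation for $b$-matchings, but not for $f$-factors. We determine all optimal duals of an $f$-critical multigraph, laminar or not. They are the optimal solutions of a dual spanning tree program whose data come from the perturbation weights. The laminar ones are parametrized by a box, with one coordinate for each edge common to all maximum spanning trees. One corner of the box is canonical.

We then replace criticality by the existence of an $f$-factor. An optimal dual puts a price on raising and on lowering each degree. Given upper bounds on these prices can be met if and only if they satisfy $O(|V|^2)$ two-variable inequalities, whose constants are differences of factor weights. The coordinatewise minimal price vectors form a tight span, and the forest program gives every optimal dual with minimal prices. For perfect matching a tight span parametrizes exactly the duals that have Edmonds' blossom structure.

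## 1 Introduction

A weighted matching algorithm halts with an optimal dual solution, but which one it returns depends on the run. Gabow [5] found duals that have a meaning of their own: their values come from the weights of certain optimum subgraphs. His theorem interprets one dual solution. Here we ask how much of the set of optimal duals is determined by such weights.

We begin with Gabow's setting. Let $W(f)$ be the maximum weight of an $f$-factor. A *defect* is a vector $v^+$ or $v^-$, equal to $+1$ or $-1$ at vertex $v$ and to $0$ elsewhere. A multigraph is *$f$-critical* if it has an $(f+a)$-factor for every defect $a$. Gabow's main theorem [5, Thm. 5.16] constructs duals $y,z$, with $y(v)=-W(f+v^-)$, that are optimal for all these perturbations at once. The function $y$ is unique up to translation. For $b$-matchings so is $z$, provided its support is laminar [5, Thm. 5.19]. His examples show that uniqueness fails without laminarity, and that for $f$-factors it fails even with laminarity.

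Our first result accounts for all of this freedom (Theorems 4.8–4.10). Give each edge $uv$ the *level*
$$\min\{\,W(f+u^-)+W(f+v^-)+w(uv),\ \ W(f+u^+)+W(f+v^+)-w(uv)\,\}.$$
Take the dual linear program for a spanning tree of maximum level. Fix the edges that lie in every maximum tree, and require the sets containing $v$ to have total value $W(f+v^-)+W(f+v^+)$. Up to translation, the optimal solutions of this program are exactly the optimal $z$ duals of the critical graph. The program has no parity condition; oddness turns out to be automatic.

The laminar solutions correspond to the points of a box, with one coordinate for each fixed edge. So the laminar dual is unique precisely when no edge lies in every maximum tree. Gabow's theorem for $b$-matchings follows, since there each edge has a parallel copy. For every critical $f$-factor problem the top corner of the box is canonical. It has a closed form, and no other laminar optimal dual gives a better bound for any degree function.

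Our second result concerns an arbitrary multigraph that has an $f$-factor (Theorem 4.11). An optimal dual assigns a price $p(a)$ to each defect $a$. The coordinatewise minimal price vectors are exactly the solutions of
$$p(a)=\max_b\,\{W(f+a+b)-W(f)-p(b)\}.$$
Every optimal dual has prices lying above such a solution. The forest program gives all duals whose prices equal it. Optimal duals with nonminimal prices are not classified. For perfect matching the analogous equation parametrizes all duals with Edmonds' blossom structure (Theorem 3.1).

Several ingredients come from earlier work. Cygan, Gabow and Sankowski [1] recover matching blossoms as components of threshold graphs. Gabow and Sankowski [6] compute one $f$-factor dual from the two expressions in the level. Components of level sets appear already in Sebő's theory of $T$-joins [11]. For bipartite matching, Leonard [9] identified extreme duals with marginal values. Ventura and Eisenbrand [12] give a compact linear program for testing optimality of a perfect matching. The equation for $p$ is the one that defines the *tight span* of Isbell [7] and Dress [2], although our data need not form a metric. To our knowledge neither the set of all critical duals nor the set of minimal prices has been determined before. Unlike [5], our proof for $f$-factors assumes the polyhedral theorem of Edmonds and Johnson [4].

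Section 2 collects facts on forests. Section 3 treats matching, where the argument is short. Section 4 treats $f$-factors and does not depend on Section 3. Section 5 lists some questions.

We use the following notation. $G=(V,E)$ is a multigraph with weights $w:E\to\mathbb R$. Loops are allowed except in Section 3. For $C\subseteq V$, the edges with exactly one end in $C$ form $\delta(C)$, and those with both ends in $C$ form $\gamma(C)$. The degree of $v$ in an edge set $F$ is $d(v,F)$, with loops counted twice. A function applied to a set means its sum over the set, and $y(uv)=y(u)+y(v)$ even for a loop. We write $\oplus$ for symmetric difference and $[x]_+$ for $\max\{x,0\}$. If $z$ is a function on nonempty vertex sets, then $\bar z(v)$ is its sum over the sets containing vertex $v$, and $\bar z(e)$ is its sum over the sets containing both ends of edge $e$.

## 2 Maximum forests

This section restates the duality for the greedy algorithm [3] in the form we need.

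Suppose each vertex has a *height* $h(v)\ge0$ and each edge has a *level* $\ell(uv)\le\min\{h(u),h(v)\}$. For $t>0$ let $V_t$ be the set of vertices of height at least $t$. Let $H_t$ be the graph on $V_t$ formed by the edges of level at least $t$. The *threshold function* is
$$z^*(C)=\text{the length of }\{t>0: C\text{ is the vertex set of a component of }H_t\}.$$
Its support is laminar and contains every component of every $H_t$. Also $\bar z^*(v)=h(v)$ and $\bar z^*(e)\ge\ell(e)$.

Any $z\ge0$ with laminar support can be sliced in the same way. For $C$ in the support let $\tau(C)=\sum_{C'\supseteq C}z(C')$. Call $C$ a *$t$-set* if $\tau(C)-z(C)<t\le\tau(C)$. For $t>0$ the $t$-sets partition $\{v:\bar z(v)\ge t\}$. An edge $e$ lies inside a $t$-set iff $\bar z(e)\ge t$.

A *maximum forest* is a forest of edges of positive level whose total level is as large as possible. Equivalently, it is such a forest that contains a spanning tree of each component of each $H_t$. Its edges satisfy $\bar z^*(e)=\ell(e)$. Call a nonempty vertex set $C$ *closed* if every maximum forest contains a spanning tree of $C$.

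Let $T$ be a maximum forest and $R\subseteq T$. If $z\ge0$ satisfies $\bar z(e)\ge\ell(e)$ for all $e\notin R$, then
$$\sum_C z(C)\big(|C|-1-|R\cap\gamma(C)|\big)\ \ge\ \sum_{e\in T-R}\bar z(e)\ \ge\ \ell(T-R).\tag{1}$$
Equality holds throughout iff $T$ contains a spanning tree of each set in the support of $z$ and $\bar z=\ell$ on $T-R$. In particular it holds for $z^*$.

For $t>0$ form $G_t$ from $H_t$ by contracting the edges of level greater than $t$ and deleting loops. A *node* of $G_t$ is either a component of $H_{t'}$ for $t'$ slightly above $t$, or a single vertex of height $t$. The maximum forests are obtained by choosing a spanning tree in each component of each $G_t$.

A *block* is a maximal 2-connected subgraph or a bridge of some $G_t$; parallel edges count as a cycle. The *rank* $r(\beta)$ of a block $\beta$ is its number of nodes minus one. If $N$ is a node and $U$ is a component of $G_t-N$ adjacent to $N$, then $U$ and $N$ induce a *branch at $N$*. A branch is a union of blocks, and their ranks sum to the number of nodes of $U$.

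**Lemma 2.1** *(i) If $C$ is closed, every block has all or none of its edges in $\gamma(C)$. The ranks of the blocks inside $\gamma(C)$ sum to $|C|-1$.*

*(ii) If an integer function on blocks has an even sum over every branch, then it is even on every block.*

**Proof:** (i) Two edges of a block lie on a common cycle. So one can be exchanged for the other in some maximum forest $T$. Since $|T\cap\gamma(C)|$ always equals $|C|-1$, both edges or neither belong to $\gamma(C)$. The formula holds because $T$ has $r(\beta)$ edges in each block $\beta$.

(ii) Take a node $N$ of a block $\beta$. The branch at $N$ that contains $\beta$ is the edge-disjoint union of $\beta$ and of those branches at the other nodes of $\beta$ that do not contain $\beta$. Subtract. $\Box$

An edge is *essential* if it lies in every maximum forest. Equivalently, $\ell(e)>0$ and $e$ is a bridge of $H_{\ell(e)}$, so that $e$ is a block by itself. For essential $e$ let $\lambda(e)$ be the largest $t>0$ such that $e$ lies on a cycle of $H_t$, or $0$ if there is no such $t$. Then $\lambda(e)<\ell(e)$.

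## 3 Matching on general graphs

### 3.1 Review of matching duals

Let $G$ be a loopless graph with a perfect matching, and let $W(G)$ be the maximum weight of one. A dual consists of $y:V\to\mathbb R$ and a function $z\ge0$ on the odd sets of size at least 3, such that $y(e)+\bar z(e)\ge w(e)$ for all edges. An edge is *tight* if equality holds. The dual is *optimal* if
$$y(V)+\tfrac12\sum_C z(C)(|C|-1)=W(G).$$

A *blossom* is a single vertex, or an odd number $\ge3$ of disjoint blossoms joined in a cycle. Its *subblossoms* are all the blossoms used to build it, including itself. A matching *respects* an odd set $C$ if it has $(|C|-1)/2$ edges in $\gamma(C)$. For every vertex $v$ of a blossom, the blossom's edges contain a matching that misses only $v$ and respects each subblossom.

Call a dual a *blossom dual* if there are a perfect matching $M$ and a partition of $V$ into blossoms with these properties: $z$ is supported on subblossoms, $M$ respects all subblossoms, and the edges of $M$ and of the blossoms are tight. Such a dual is optimal. It is the kind that Edmonds' algorithm returns.

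We use Gabow's theorem for matching [5, Thm. 4.2]. Suppose $G'-v$ has a perfect matching for each vertex $v$ of a graph $G'$, and put $y(v)=-W(G'-v)$. Then there are a blossom spanning $G'$ and a function $z$ on its nonsingleton subblossoms, nonnegative except possibly on $V(G')$, such that $y(e)+\bar z(e)\ge w(e)$ for all edges, with equality on the blossom's edges.

### 3.2 Deriving the blossom duals

For $u\ne v$ put $m(u,v)=W(G)-W(G-u-v)$. This is $+\infty$ if $G-u-v$ has no perfect matching. Given $y$, use the levels $\ell(e)=w(e)-y(e)$ and a common large height, and ignore singletons in $z^*$.

**Theorem 3.1** *Let $G$ have a perfect matching.*

*(i) The map $(y,z)\mapsto y$ is a bijection from the blossom duals to the solutions of*
$$y(v)=\min_{u\ne v}\{m(u,v)-y(u)\},\qquad v\in V.\tag{2}$$
*Its inverse is given by $z=z^*$.*

*(ii) A vector $y'$ satisfies $y'\le y$ for some optimal dual $y,z$ iff $y'(u)+y'(v)\le m(u,v)$ for all $u\ne v$.*

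*(iii) Let $y$ solve (2). Then $y,z$ is an optimal dual iff $z$ minimizes $\sum_C z(C)(|C|-1)$ subject to $z\ge0$ and $\bar z(e)\ge\ell(e)$ for all $e$. Here $C$ ranges over all sets of size at least 2, odd or even.*

**Proof:** A matching has at most $(|C|-1)/2$ edges inside an odd set $C$. Applying this to a maximum perfect matching of $G-u-v$ shows that every optimal dual has
$$y(u)+y(v)\le m(u,v).\tag{3}$$

(i) Take a blossom dual and a vertex $v$. Let $B$ be the maximal blossom containing $v$. Exactly one edge of $M$ leaves $B$; let $u$ be its end outside $B$. Delete this edge and rematch $B$ so as to miss $v$. The resulting matching of $G-u-v$ is tight and respects every subblossom. So equality holds in (3), and (2) follows.

Each $t$-set of $z$ is a blossom, so it is connected by edges with $\ell(e)=\bar z(e)\ge t$. Every edge of level at least $t$ lies inside a $t$-set. Thus the $t$-sets are the nonsingleton components of $H_t$, and $z=z^*$.

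Conversely let $y$ solve (2). Form $G'$ by adding a vertex $s$ and edges $su$ of weight $y(u)$ for $u\in V$. Then $W(G'-s)=W(G)$, and (2) says that $W(G'-v)=W(G)-y(v)$. Apply Gabow's theorem. Add $W(G)$ to each vertex dual and subtract $2W(G)$ from $z(V+s)$. The vertex duals are now $y$ on $V$ and $0$ on $s$.

Hence $\bar z(su)\ge0$ for every $u$. Taking $u$ outside all proper subblossoms containing $s$ gives $z(V+s)\ge0$. The smallest nonsingleton subblossom containing $s$ has a tight edge $su$, so $\bar z(s)=\bar z(su)=0$. Therefore $z$ vanishes on all sets containing $s$. The subblossoms that avoid $s$, and the matching that misses $s$, show that $y,z$ is a blossom dual of $G$.

(ii) Necessity is (3). For sufficiency increase the coordinates of $y'$ one at a time, as far as the inequalities allow. Each $v$ has some finite $m(u,v)$, so this ends with a solution of (2). Apply (i).

(iii) The function $z^*$ is a minimizer by (1), and $y,z^*$ is an optimal dual by (i). So it suffices to show that every minimizer is supported on odd sets. By (1) it is supported on closed sets.

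Each component of $G_t$ is spanned by a blossom in which some subblossoms have been contracted. So deleting any node from the component leaves a graph with a perfect matching. Thus the ranks in any branch have an even sum. By Lemma 2.1 each block has even rank, and each closed set is odd. $\Box$

## 4 $f$-factors on multigraphs

We treat critical graphs and graphs with an $f$-factor together, by allowing degree constraints to be violated at a price.

### 4.1 Review of fundamentals

Fix $f:V\to\mathbb Z_+$. For $x\in\mathbb Z^V$, let $W(x)$ be the maximum weight of an edge set with degrees $x$, or $-\infty$ if there is none.

A *pair* $(C,I)$ has $\emptyset\ne C\subseteq V$ and $I\subseteq\delta(C)$. It *covers* the edges of $\gamma(C)\cup I$, and it is *odd* if $f(C)+|I|$ is odd. A *dual* consists of $y:V\to\mathbb R$ and a function $z\ge0$ on odd pairs. Let $\widehat{yz}(e)$ be $y(e)$ plus the sum of $z$ over the pairs covering $e$. Edge $e$ is *tight* if $\widehat{yz}(e)=w(e)$. The *objective* is
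$$D(y,z)=\sum_v f(v)y(v)+\sum_{(C,I)}z(C,I)\,\frac{f(C)+|I|-1}{2}+\sum_e[w(e)-\widehat{yz}(e)]_+ .$$
An $(f+x)$-factor has at most $\lfloor(f(C)+x(C)+|I|)/2\rfloor$ edges covered by $(C,I)$. Hence
$$W(f+x)\le D(y,z)+\sum_v x(v)y(v)+\sum_{(C,I)}z(C,I)\lceil x(C)/2\rceil.\tag{4}$$
Let $A$ be the set of the $2|V|$ defects. The *prices* of the dual are
$$\pi(v^-)=-y(v),\qquad \pi(v^+)=y(v)+\bar z(v),$$
where $\bar z$ refers to the first components of the pairs. For a defect $a$, (4) reads $W(f+a)\le D(y,z)+\pi(a)$.

A *soft factor* $S=(F,\sigma)$ consists of $F\subseteq E$ and $\sigma:A\to\mathbb Z_+$ with
$$d(v,F)=f(v)+\sigma(v^+)-\sigma(v^-),\qquad v\in V.$$
It *has defect $a$* if $\sigma(a)>0$. For a pair $(C,I)$ put
$$k(S;C,I)=|(F\cap\delta(C))\oplus I|+\sum_{v\in C}\big(\sigma(v^+)+\sigma(v^-)\big).$$
Summing the degree equations over $C$ gives
$$|F\cap(\gamma(C)\cup I)|-\sum_{v\in C}\sigma(v^+)=\frac{f(C)+|I|-k(S;C,I)}2.\tag{5}$$
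So the pair is odd iff $k(S;C,I)$ is odd.

Let $p:A\to\mathbb R$ satisfy $p(v^+)+p(v^-)\ge0$ for all $v$. The *value* of $S$ is $w(F)-\sum_a p(a)\sigma(a)$. Let $\Phi(p)$ be the maximum value, and call $S$ *optimal* if it attains $\Phi(p)$. A dual is *$p$-optimal* if $\pi\le p$ and $D(y,z)=\Phi(p)$.

We use the following theorem of Edmonds and Johnson [4]; see also [10, Ch. 36]. Let $N$ be an integer matrix with rows indexed by $V$, in which the absolute values in each column sum to at most 2. Let $\kappa$ assign a capacity in $\mathbb Z_+\cup\{\infty\}$ to each column. Write $\delta_N(C)$ for the set of columns with odd sum over the rows $C$. Then the convex hull of the integer solutions of $Nx=f$, $0\le x\le\kappa$ is obtained by adding the inequalities
$$x(\delta_N(C)-I)+\kappa(I)-x(I)\ge1,$$
for all $C\subseteq V$ and $I\subseteq\delta_N(C)$ such that $f(C)+\kappa(I)$ is finite and odd.

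**Lemma 4.1** *A $p$-optimal dual exists. Any $p$-optimal dual and any optimal soft factor $S=(F,\sigma)$ satisfy:*

*(i) $\widehat{yz}(e)\le w(e)$ for $e\in F$, and $\widehat{yz}(e)\ge w(e)$ for $e\notin F$;*

*(ii) $k(S;C,I)=1$ whenever $z(C,I)>0$;*

*(iii) $\pi(a)=p(a)$ whenever $S$ has defect $a$.*

**Proof:** Apply the theorem with a column of capacity 1 for each edge and an uncapacitated column for each defect. By the calculation in (5), the added inequalities can be written as
$$x(\gamma(C)\cup I)-\sum_{v\in C}\sigma(v^+)\le\frac{f(C)+|I|-1}2\qquad\text{for odd }(C,I).$$
So $\Phi(p)$ is the optimum of a linear program. Form its dual, with $y$ for the degree equations and $z$ for these inequalities. The best value for the dual variable of $x(e)\le1$ is $[w(e)-\widehat{yz}(e)]_+$. The columns $\sigma$ give the constraints $\pi\le p$. Thus the dual program minimizes $D(y,z)$ subject to $\pi\le p$. Parts (i)–(iii) are complementary slackness. $\Box$

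By (i), an edge on which two optimal soft factors disagree is tight.

### 4.2 Heights and levels

Call $p$ *exact* if every defect $a$ occurs in some optimal soft factor $S_a$. Through Section 4.4 we fix an exact $p$ and a choice of the $S_a$. By Lemma 4.1(iii) every $p$-optimal dual has prices exactly $p$. Define
$$\begin{aligned}
y(v)&=-p(v^-), & h(v)&=p(v^+)+p(v^-),\\
\zeta^-(uv)&=p(u^-)+p(v^-)+w(uv),\qquad & \zeta^+(uv)&=p(u^+)+p(v^+)-w(uv),
\end{aligned}$$
and let $\ell(e)=\min\{\zeta^-(e),\zeta^+(e)\}$. Note that $\zeta^-(uv)+\zeta^+(uv)=h(u)+h(v)$. Every $p$-optimal dual has this $y$, and it satisfies
$$\bar z(v)=h(v),\qquad v\in V.\tag{6}$$

Let $F_v$ be the edge set of $S_{v^-}$. Put
$$I(C)=\{uv\in\delta(C): u\in C,\ uv\in F_u\}.$$
Suppose $z(C,I)>0$ in a $p$-optimal dual. By Lemma 4.1(ii), $F_u\cap\delta(C)=I$ for each $u\in C$. So $I=I(C)$, and the same lemma gives the following property of $C$.

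$(*)$ An optimal soft factor with a defect in $C$ has exactly one defect in $C$, counted with multiplicity. It meets $\delta(C)$ in $I(C)$.

From now on we regard $z$ as a function of $C$ alone, the pair being $(C,I(C))$.

The *type* of an edge $e$ is the number of its ends $u$ with $e\in F_u$. A loop has type 0 or 2. An edge of type 1 is *split*.

**Lemma 4.2** *Every edge has $\ell(uv)\le\min\{h(u),h(v)\}$. A split edge $uv\in F_u-F_v$ has $\zeta^-(uv)=h(u)$ and $\zeta^+(uv)=h(v)$, so it attains this bound. Edges of type 0 have $\ell=\zeta^-$, and edges of type 2 have $\ell=\zeta^+$. For any $z\ge0$ satisfying (6),*
$$\widehat{yz}(e)-w(e)=\begin{cases}\bar z(e)-\ell(e)& e\text{ of type }0,\\ 0& e\text{ split},\\ \ell(e)-\bar z(e)& e\text{ of type }2.\end{cases}\tag{7}$$

**Proof:** Let $e=uv$. The sets containing $u$ but not $v$ have total value $h(u)-\bar z(e)$, and they cover $e$ iff $e\in F_u$. So in the three cases, $\widehat{yz}(e)-w(e)$ equals
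$$\bar z(e)-\zeta^-(e),\qquad h(u)-\zeta^-(e),\qquad \zeta^+(e)-\bar z(e),$$
where the middle expression assumes $e\in F_u-F_v$.

Apply this to one $p$-optimal dual and use Lemma 4.1(i). A split edge is tight, which gives its $\zeta$ values. For type 0 we get $\zeta^-(e)\le\bar z(e)\le\min\{h(u),h(v)\}$, and hence $\ell(e)=\zeta^-(e)$. Type 2 is symmetric. These conclusions about $\zeta^\pm$ and $\ell$ do not involve $z$, so (7) follows for every $z$. $\Box$

Let $\rho(C)$ be $|C|-1$ minus the number of split edges in $\gamma(C)$. Call $z\ge0$ *admissible* if it satisfies (6) and $\bar z(e)\ge\ell(e)$ for every unsplit edge. By (7) and Lemma 4.1(i), every $p$-optimal $z$ is admissible.

**Lemma 4.3** *(i) If all vertices of $C$ have positive height, then $(C,I(C))$ is odd iff $\rho(C)$ is even.*

*(ii) An admissible $z$ with $\rho$ even on its support gives a dual with prices $p$. Its objective is $D_0+\frac12\sum_C z(C)\rho(C)$, where $D_0$ does not depend on $z$.*

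**Proof:** A vertex $v$ of positive height lies in a set with property $(*)$. So $d(v,F_v)=f(v)-1$. Let $n_i(C)$ count the edges of type $i$ in $\gamma(C)$. Summing over $v\in C$ gives $f(C)-|C|=|I(C)|+n_1(C)+2n_2(C)$. Equivalently,
$$\frac{f(C)+|I(C)|-1}2+n_2(C)=f(C)-|C|+\frac{\rho(C)}2.\tag{8}$$
This proves (i), and with (6) it proves the first assertion of (ii).

By (7), the last sum in $D(y,z)$ is the sum of $\bar z(e)-\ell(e)$ over the edges of type 2. This is $\sum_C z(C)n_2(C)$ plus a constant. So up to a constant, $D(y,z)$ is the sum of $z(C)$ times the left side of (8). Finally $\sum_C z(C)(f(C)-|C|)=\sum_v h(v)(f(v)-1)$ is constant. $\Box$

### 4.3 The construction

Lemma 4.2 allows us to apply Section 2 to $h$ and $\ell$. We show that the threshold function $z^*$ is $p$-optimal, and then use it to settle all questions of parity. The first step is the usual uncrossing, with attention to split edges.

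**Lemma 4.4** *For every $p$-optimal $z$ there is a $p$-optimal $z'$ with laminar support such that $\bar z'(e)=\bar z(e)$ on all split edges.*

**Proof:** The $p$-optimal functions with these values on split edges form a compact set. Choose $z'$ in it to maximize $\sum z'(C)|C|^2$. Suppose sets $C,C'$ in its support intersect and neither contains the other. Take $x\in C\cap C'$.

By $(*)$, $S_{x^-}$ has only one defect in $C\cup C'$. Also $F_x$ agrees with $F_u$ on every edge that leaves $C$ or $C'$ from a vertex $u$. Hence $k(S_{x^-};X,I(X))=1$ for $X=C\cap C'$ and for $X=C\cup C'$. So both sets give odd pairs. Moreover, on an edge $uv$ joining $C-C'$ to $C'-C$ the sets $F_u,F_x,F_v$ all agree. Such an edge is not split.

Now decrease $z'$ by a small $\epsilon$ on $C$ and $C'$, and increase it by $\epsilon$ on $C\cap C'$ and $C\cup C'$. This preserves (6), the values on split edges, and $\sum z'(C)\rho(C)$. No $\bar z'(e)$ decreases. By Lemma 4.3 the result is $p$-optimal. It contradicts the choice of $z'$. $\Box$

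The next lemma is related to [5, Lemmas 5.9 and 5.18].

**Lemma 4.5** *Let $z$ be $p$-optimal with laminar support, and let $t>0$.*

*(i) Each $t$-set induces a connected subgraph of $H_t$.*

*(ii) An edge of $H_t$ that joins two different $t$-sets is split, and it is a bridge of $H_t$.*

**Proof:** By (6) the $t$-sets partition $V_t$.

(i) Divide a $t$-set $C$ into nonempty parts $U,U'$, and take $u\in U$, $u'\in U'$. By $(*)$, $S_{u^-}$ has one defect in $U$ and $S_{u'^-}$ has none. So $|F_u\cap\delta(U)|$ and $|F_{u'}\cap\delta(U)|$ differ in parity. The two edge sets agree on $\delta(C)$. Hence they disagree on an edge $e$ between $U$ and $U'$, and $e$ is tight. If $e$ is split, Lemma 4.2 gives $\ell(e)\ge t$. Otherwise (7) gives $\ell(e)=\bar z(e)\ge t$.

(ii) Such an edge has $\bar z(e)<t\le\ell(e)$. Since $z$ is admissible, $e$ is split.

**Claim** *Let a split edge $e$ join different $t$-sets $C$ and $C'$. Let $S$ be optimal with a defect in $C$. Then some optimal soft factor has a defect in $C'$, differs from $S$ on $e$, and agrees with $S$ on all other edges outside $\gamma(C)$.*

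Take any defect $a$ at a vertex of $C$. By $(*)$, $S$ and $S_a$ agree on $\delta(C)$. Exchange their edges in $\gamma(C)$ and their defects in $C$. This gives two soft factors with the same total value as before, so both are optimal. Thus we can give $S$ any desired defect in $C$ without changing edges outside $\gamma(C)$.

Write $e=uv\in F_u-F_v$. Lemma 4.2 gives $w(e)=p(u^+)-p(v^-)$. If $u\in C$, then $S$ contains $e$. Give $S$ the defect $u^+$, then delete $e$ and replace this defect by $v^-$. If $v\in C$, then $S$ omits $e$. Give $S$ the defect $v^-$, then add $e$ and replace this defect by $u^+$. In both cases the value is unchanged. $\diamondsuit$

Suppose the edge in (ii) is not a bridge. Then there is a cycle of distinct $t$-sets $C_1,\dots,C_j$, $j\ge2$, joined by distinct split edges. Start with an optimal soft factor that has a defect in $C_1$, and apply the Claim around the cycle. We end with an optimal soft factor that again has a defect in $C_1$. Each edge of the cycle has changed exactly once, so the first and last soft factors differ on $\delta(C_1)$. This contradicts $(*)$. $\Box$

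**Lemma 4.6** *The function $z^*$ is $p$-optimal. Every set $K$ in its support has*
$$I(K)=\{e\in\delta(K):\zeta^+(e)<\zeta^-(e)\}.$$

**Proof:** Take a laminar $p$-optimal $z$. By Lemma 4.5 a component $K$ of $H_t$ consists of some number $j$ of $t$-sets, joined by $j-1$ split bridges. Every split edge in $\gamma(K)$ belongs to $H_t$, by Lemma 4.2. So $\rho(K)$ is the sum of $\rho$ over these $t$-sets, and it is even. Integrating over $t$ gives $\sum z^*(C)\rho(C)=\sum z(C)\rho(C)$. Since $z^*$ is admissible, Lemma 4.3 shows it is $p$-optimal.

Now let $uv\in\delta(K)$ with $u\in K$. Then $\ell(uv)<t\le h(u)$ and $\ell(uv)\le h(v)$. So $\zeta^-(uv)\ne\zeta^+(uv)$, and for types 0 and 2 the formula follows from Lemma 4.2. If $uv$ is split then $h(v)=\ell(uv)<h(u)$. In that case $uv\in F_u$ iff $\zeta^-(uv)$ is the larger value $h(u)$. $\Box$

Thus the dual $y,z^*$, including its sets $I(K)$, can be read off from $p$ and $w$.

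**Lemma 4.7** *Every essential edge is split. If $C$ is closed and its vertices have positive height, then $\rho(C)$ is even.*

**Proof:** For a block $\beta$ let $q(\beta)$ be $r(\beta)$ minus the number of split edges in $\beta$. A split edge of level $t>0$ is not a loop, and it has an end of height $t$. That end is a node of $G_t$ by itself, so the edge belongs to a block. Lemma 2.1(i) now shows that $\rho(C)$ is the sum of $q$ over the blocks inside $\gamma(C)$. An essential edge is a block of rank 1. So both assertions follow if $q$ is even. By Lemma 2.1(ii) it suffices to consider branches.

Take a branch of $G_t$ at a node $N$. Let $X\subseteq V$ be the union of its nodes, let $K$ be the component of $H_t$ containing $X$, and pick $x\in N$.

**Claim** $F_x\cap\delta(X)=I(X)$.

Let $uv\in\delta(X)$ with $u\in X$. We must show that $F_x$ and $F_u$ agree on $uv$. If $v\notin K$, use $(*)$ for $K$, which is in the support of $z^*$. If $u\in N$, then either $N=\{x\}$, or $N$ is in the support of $z^*$ and $(*)$ applies to it.

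In the remaining case $u\in X-N$ and $v\in K-X$. By the definition of a branch, $\ell(uv)<t\le\bar z^*(uv)$. Both ends have height at least $t$, so the edge is not split. By (7) it is not tight for $z^*$. Hence all optimal soft factors agree on it. $\diamondsuit$

Since $S_{x^-}$ has only one defect in $K$, the Claim gives $k(S_{x^-};X,I(X))=1$. So $\rho(X)$ is even by Lemma 4.3(i). Now $\rho(X)$ is the sum of $\rho$ over the nodes of the branch, plus the sum of $q$ over its blocks. Each node is a singleton or lies in the support of $z^*$, so it has even $\rho$. The sum of $q$ over the branch is therefore even. $\Box$

### 4.4 Deriving all the dual variables

Let $R$ be the set of essential edges. The *forest program* has a variable $z(C)\ge0$ for every nonempty $C\subseteq V$:
$$\begin{aligned}
\text{minimize}\quad&\sum_C z(C)\big(|C|-1-|R\cap\gamma(C)|\big)\\
\text{subject to}\quad&\bar z(v)=h(v)\quad(v\in V),\qquad \bar z(e)\ge\ell(e)\quad(e\in E-R).
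\end{aligned}\tag{9}$$
It depends only on $G$, $w$ and $p$.

**Theorem 4.8** *Let $p$ be exact. The $p$-optimal duals are precisely those obtained by taking $y(v)=-p(v^-)$ and placing an optimal solution $z$ of (9) on the pairs $(C,I(C))$.*

*A feasible solution of (9) is optimal iff its support consists of closed sets and $\bar z(e)=\ell(e)$ for each inessential edge that lies in a maximum forest.*

**Proof:** The second assertion is the equality condition of (1), applied to every maximum forest. In particular $z^*$ is optimal for (9).

Essential edges are split (Lemma 4.7), so a feasible $z$ is admissible. For a split edge $uv\notin R$ feasibility gives
$$\ell(uv)\le\bar z(uv)\le\min\{h(u),h(v)\}=\ell(uv).$$
Hence on feasible solutions, the objective of (9) differs from $\sum z(C)\rho(C)$ by a constant.

Let $z$ be optimal for (9). Its support consists of closed sets of vertices of positive height, so $\rho$ is even there (Lemma 4.7). By Lemma 4.3, $y,z$ is a dual with prices $p$ and the same objective as $y,z^*$. Lemma 4.6 shows it is $p$-optimal.

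Conversely let $z$ be $p$-optimal. Suppose $\bar z(e)<\ell(e)$. Then $e$ is split, so the laminar $z'$ of Lemma 4.4 also has $\bar z'(e)<\ell(e)$. Lemma 4.5(ii), with $t=\ell(e)$, shows that $e$ is essential. Thus $z$ is feasible for (9). Since $D(y,z)=D(y,z^*)$, Lemma 4.3 shows it is optimal for (9). $\Box$

For $s\in\prod_{e\in R}[\lambda(e),\ell(e)]$, let $z_s$ be the threshold function obtained after lowering the level of each $e\in R$ to $s(e)$. The top corner of this box gives $z^*$.

**Theorem 4.9** *Let $p$ be exact.*

*(i) The map $s\mapsto z_s$ is a bijection from the box onto the $p$-optimal duals with laminar support. Its inverse is $s(e)=\bar z(e)$. So the laminar dual is unique iff $R=\emptyset$.*

*(ii) For every $x\in\mathbb Z^V$, $z^*$ minimizes the bound (4) among the laminar $p$-optimal duals.*

**Proof:** (i) The $t$-sets of $z_s$ are the components of $H_t$ that remain after deleting the edges $e\in R$ with $s(e)<t\le\ell(e)$. These edges are bridges of $H_t$, since $t>\lambda(e)$. So the $t$-sets are closed. The function $z_s$ is feasible for (9), and $\bar z_s(e)\le\bar z^*(e)=\ell(e)$ on every maximum forest. Theorem 4.8 shows that $z_s$ is $p$-optimal. Since deleting a bridge separates its ends, $\bar z_s(e)=s(e)$ for $e\in R$.

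Conversely take a laminar $p$-optimal $z$, and put $s(e)=\bar z(e)$ for $e\in R$. Essential edges are split, so $s(e)\le\ell(e)$. If $s(e)<\lambda(e)$, then Lemma 4.5(ii) fails for $t=\lambda(e)$. So $s$ lies in the box. By Lemma 4.5 the $t$-sets of $z$ are the components left when the edges with $\bar z(e)<t$ are deleted from $H_t$. These edges belong to $R$, because $z$ is feasible for (9). Hence $z=z_s$. The last assertion holds because $\lambda(e)<\ell(e)$.

(ii) The last term of (4) is the integral over $t$ of $\sum\lceil x(C)/2\rceil$, where $C$ ranges over the $t$-sets. Each component of $H_t$ is a union of $t$-sets, and the ceiling function is subadditive. $\Box$

### 4.5 Critical graphs, canonical and noncanonical duals

Let $G$ be $f$-critical. Then $f(V)$ is odd. Also $G$ is connected: otherwise perturbing inside and outside a component would force both parities on its $f$-sum.

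As in [5], we now let $z(V,\emptyset)$ have either sign, and we call a dual *optimal for the critical graph* if
$$W(f+a)=D(y,z)+\pi(a)\qquad\text{for every defect }a.$$
*Translation* by $c$ subtracts $c$ from each $y(v)$ and adds $2c$ to $z(V,\emptyset)$. It adds $c$ to every price and subtracts $c$ from the objective. So it preserves optimality.

Put $p_c(a)=W(f+a)+c$. Every soft factor has an odd number of defects. So for large $c$ the optimal soft factors have exactly one. Call $c$ *large* if this holds and all heights and levels are positive. The levels are those of Section 1 increased by $2c$. Thus the maximum forests are the maximum spanning trees for the levels of Section 1, whichever large $c$ is used.

**Theorem 4.10** *Let $G$ be $f$-critical. For large $c$ the vector $p_c$ is exact. A dual is optimal for the critical graph iff it has a translate that is $p_c$-optimal for some large $c$. Hence, up to translation, Theorem 4.8 gives all optimal duals and Theorem 4.9 gives all the laminar ones. The laminar optimal dual is unique up to translation iff no edge belongs to every maximum spanning tree.*

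**Proof:** The best soft factor with the single defect $a$ has value $W(f+a)-p_c(a)=-c$. So $\Phi(p_c)=-c$ and $p_c$ is exact. A $p_c$-optimal dual has objective $-c$ and prices $p_c$, so it is optimal for the critical graph.

Conversely, translate an optimal dual so that its objective is $-c$, where $c$ is large and also makes $z(V,\emptyset)\ge0$. Its prices are then $p_c$, so it is $p_c$-optimal. Any two optimal duals can be brought to the same $c$. Distinct $p_c$-optimal duals have the same $y$, so they are not translates of each other. The last assertion now follows from Theorem 4.9(i). $\Box$

The duals $y,z^*$ for different large $c$ are translates of one another. This is the canonical dual of the critical graph. It is the coarsest laminar optimal dual, and it is integral when $w$ and $c$ are. A $b$-matching problem has at least two copies of each edge, so $R=\emptyset$ and we recover [5, Thm. 5.19].

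At the other extreme, take any tree and orient its edges. Let $f(v)$ be one more than the outdegree of $v$. Then add a loop at each vertex and make all weights $0$. For a vertex $r$, choose the tree edges directed away from $r$, and the loop at every $v\ne r$ whose first edge on the path to $r$ was not chosen. This is an $(f+r^-)$-factor. Adding the loop at $r$ gives an $(f+r^+)$-factor. So the graph is critical, and all heights and levels equal $2c$.

Here every tree edge is essential, and the closed sets are the subtrees. The $p_c$-optimal duals are all nonnegative weightings of subtrees with total $2c$ at each vertex. The laminar ones are parametrized by a cube of dimension $|V|-1$.

### 4.6 Graphs with an $f$-factor

Now suppose $G$ has an $f$-factor. A dual is *optimal* if $D(y,z)=W(f)$. For defects $a,b$, possibly equal, define the *gain*
$$g(a,b)=W(f+a+b)-W(f).$$
It may be $-\infty$, but $g(v^+,v^-)=0$. Let
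$$P=\{p\in\mathbb R^A:\ p(a)+p(b)\ge g(a,b)\text{ for all }a,b\in A\}.$$
A *minimal price vector* is a coordinatewise minimal member of the set of price vectors of optimal duals.

**Theorem 4.11** *Let $G$ have an $f$-factor.*

*(i) Some optimal dual has prices $\pi\le p$ iff $p\in P$.*

*(ii) The minimal price vectors are the solutions of*
$$p(a)=\max_{b\in A}\{g(a,b)-p(b)\},\qquad a\in A.\tag{10}$$
*The prices of every optimal dual lie above one of them.*

*(iii) Every solution $p$ of (10) is exact, and the optimal duals with prices $p$ are the $p$-optimal duals. So they are given by Theorems 4.8 and 4.9.*

**Proof:** (i) Apply (4) with $x=a+b$. By subadditivity of the ceiling, an optimal dual has $g(a,b)\le\pi(a)+\pi(b)$. So $\pi\le p$ implies $p\in P$.

Conversely let $p\in P$. Then $p(v^+)+p(v^-)\ge0$. By Lemma 4.1 it suffices to show that $\Phi(p)=W(f)$. Let $F$ be a maximum $f$-factor; it shows that $\Phi(p)\ge W(f)$. Let $(F',\sigma)$ be any soft factor. Cancelling opposite defects does not lower its value, so assume that no vertex has both.

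At each vertex, pair as many edge ends of $F'-F$ as possible with edge ends of $F-F'$. The unpaired ends correspond to the defects of $\sigma$, with multiplicity. The pairing divides $F\oplus F'$ into alternating trails. If a trail $Q$ has no unpaired end, $F\oplus Q$ is an $f$-factor, so $w(F\oplus Q)\le w(F)$. If its ends correspond to $a$ and $b$, then $F\oplus Q$ is an $(f+a+b)$-factor, and
$$w(F\oplus Q)-w(F)\le g(a,b)\le p(a)+p(b).$$
Summing over the trails gives $w(F')-\sum_a p(a)\sigma(a)\le W(f)$.

(ii) By (i), the minimal price vectors are the minimal members of $P$. A member of $P$ is minimal iff every coordinate occurs in a tight inequality, and this is (10). From any member of $P$ we reach a minimal one by lowering the coordinates in turn. Each step is finite, because $p(v^+)+p(v^-)\ge0$.

(iii) Let $b$ attain the maximum in (10) for $a$. A maximum $(f+a+b)$-factor, taken with defects $a$ and $b$, has value $W(f)=\Phi(p)$. So $p$ is exact. The $p$-optimal duals therefore have prices $p$ and objective $W(f)$. The converse holds by definition. $\Box$

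We record three consequences. The last is an instance of the stability of tight spans (cf. [8]).

**Corollary 4.12** *Let $G$ have an $f$-factor.*

*(i) A collection of upper bounds on individual prices is met by an optimal dual iff every subcollection of at most two is.*

*(ii) The minimum of $\sum|C|\,z(C,I)$ over all optimal duals is $\frac12\max_\varphi\sum_a g(a,\varphi(a))$, where $\varphi$ ranges over the permutations of $A$.*

*(iii) Let $w'$ be another weight function and let $\Delta=\sum_e|w(e)-w'(e)|$. For each minimal price vector $p$ for $w$ there is a minimal price vector $p'$ for $w'$ with $|p(a)-p'(a)|\le3\Delta/2$ for all $a$.*

**Proof:** (i) Give the unconstrained prices a very large bound. Each inequality of $P$ involves at most two coordinates, so Theorem 4.11(i) gives the assertion.

(ii) The sum equals $\sum_a\pi(a)$. By Theorem 4.11(i) its minimum is that of $\sum_a p(a)$ over $P$. By duality for the assignment problem, the maximum over $\varphi$ is the minimum of $\sum_a(p_1(a)+p_2(a))$ subject to $p_1(a)+p_2(b)\ge g(a,b)$. Since $g$ is symmetric, both $p_1$ and $p_2$ can be replaced by their average.

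(iii) The gains $g'$ for $w'$ are finite exactly where $g$ is, and there $|g-g'|\le\Delta$. So $p+\Delta/2$ satisfies the inequalities for $w'$, and some minimal $p'$ lies below it. If $b$ attains the maximum in (10) for $a$, then $p'(a)\ge g'(a,b)-p'(b)\ge p(a)-3\Delta/2$. $\Box$

## 5 Conclusions

Three questions remain.

1. Theorem 4.11 determines the upward closure of the set of optimal price vectors, and all duals over its minimal points. Is there a comparable description of the optimal duals with nonminimal prices?

2. Given a solution of (10), one run of the greedy algorithm yields an optimal dual. Can (2) or (10) be used to update the duals of a changing graph without maintaining blossoms?

3. Gabow asked for an interpretation of the duals of matroid parity. For linear matroids, what takes the place of the spanning forest in Theorem 4.8?
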